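# Robust randomised optimisation with anchored nearest neighbours on separable metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyper-parameters are often tuned by evaluating randomly drawn configurations, and the selected configuration should remain good when it is perturbed. Reeve and Kabán bounded the regret in this robust problem by $O((\log n/n)^{\lambda/(2\lambda+1)})$, where $n$ is the number of noisy evaluations and $\lambda$ is a smoothness exponent. They required a geodesic space and a strengthened form of measure smoothness. We obtain the same rate on every known separable metric space, assuming only ordinary measure smoothness and sub-Gaussian noise with a known variance parameter. Neither the sampling distribution nor the smoothness parameters need be known. When the smoothness parameters are known we obtain an explicit leading constant, which for $\lambda\le1$ is asymptotically exact in the worst case over spaces. The main tool is a randomised covering, built from unlabelled data, which links every point of the space to a sample point with nearly the same function value.

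## 1. Introduction

In a random search for hyper-parameters, configurations $X_1,\dots,X_n$ are drawn from a distribution $\mu$ on a metric space $(\mathcal X,\rho)$, and their performance $f(X_i)$ is measured with noise. Robust optimisation [2] asks for a point $x$ at which the smallest value of $f$ within distance $\epsilon$ is as large as possible. The shortfall from the best such value is the robust regret $\mathcal R^\epsilon_f(x)$.

Reeve and Kabán [18] analysed a $k$-nearest neighbour method for this problem. They assume sub-Gaussian noise with parameter $\sigma^2$ and two further conditions:

* **(G)** Any two points of $\mathcal X$ are joined by a minimising geodesic.
* **(S)** We have $|f(x_0)-f(x_1)|\le\omega\,\mu(B_{\rho(x_0,x_1)}(z))^\lambda$ for all $x_0,x_1$ and *every* $z$ within distance $\epsilon$ of $x_0$.

Their main result [18, Theorem 5.1] is that for $\lceil4\log(6n/\delta)\rceil<k\le n/2$, with probability at least $1-\delta$, the regret is at most

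$$2\sigma\sqrt{\frac{2\log(12n/\delta)}{k}}+7\omega\Big(\frac{2k}{n}\Big)^\lambda. \tag{1.1}$$

Condition (G) excludes search spaces with an integer or categorical coordinate. Condition (S) ties the variation of $f$ at a point to the least sampled part of its $\epsilon$-neighbourhood, whereas ordinary measure smoothness involves only $z=x_0$. The method of [18] can have regret one if either condition is relaxed, and maximising the $k$-nearest neighbour estimate over the whole space also fails (Proposition 2.2). We show that a different method succeeds without (G) and with ordinary measure smoothness in place of (S).

**Contributions:** The following results concern a separable metric space known to the learner, an unknown distribution $\mu$, sub-Gaussian noise and ordinary measure smoothness.

* From $m$ unlabelled points we construct a map $\pi:\mathcal X\to\{1,\dots,m\}$ such that, with high probability, $|f(x)-f(X_{\pi(x)})|=O((\log^2m/m)^\lambda)$ at every $x\in\mathcal X$ (Theorem 4.1). No dimension, covering number or VC dimension enters the bound.
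* We bound the robust regret simultaneously for all $\epsilon\ge0$ (Theorem 5.1). The bound is smaller than (1.1) once $k$ exceeds a $\lambda$-dependent multiple of $\log^2(n/\delta)$. For fixed $\delta$, and with tuning based on $\lambda,\omega,\sigma$, it equals $(2+o(1))\psi_n$, where
$$\psi_n:=\omega^{\frac1{2\lambda+1}}\Big(\frac{(\lambda+1)\sigma^2\log n}{\lambda^2n}\Big)^{\frac\lambda{2\lambda+1}}. \tag{1.2}$$
* We attain the rate $(\log(n/\delta)/n)^{\lambda/(2\lambda+1)}$ knowing $\sigma$ but neither $\lambda$ nor $\omega$ (Theorem 5.2).
* For $\lambda\le1$ and $\epsilon>0$ we give a space on which no method can improve asymptotically on $2\psi_n$ (Theorem 6.1).

For example, when $\lambda=\omega=\sigma=1$, the best choice of $k$ in (1.1) gives asymptotically $9.11(\log n/n)^{1/3}$, while $2\psi_n\approx2.52(\log n/n)^{1/3}$. The lower bound in [18] has order $n^{-\lambda/(2\lambda+1)}$, without the logarithm.

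**Related work:** The closest work is [18]. Robust optimisation of functions in a reproducing kernel Hilbert space is studied in [2, 15]. For non-robust optimisation of Hölder functions on a cube, Wang et al. [19] found the minimax rate up to logarithms, and Paquier et al. [16] determined the logarithmic factor. Peng and Yang [17] study sup-norm regression under input perturbations.

Measure smoothness goes back to Chaudhuri and Dasgupta [3]; see also [6]. Analyses of neighbour and prototype rules in general metric spaces, such as [3, 9, 10], concern errors averaged over $\mu$. Robust regret depends on individual points, possibly outside the support of $\mu$, so averaged bounds do not suffice. Xue and Kpotufe [20] denoise a subsample by $k$-nearest neighbours and extend the result by the 1-nearest neighbour rule. Their uniform bound involves the VC dimension of balls. We keep their two-step architecture and replace the extension step.

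Several ingredients are borrowed. Geometrically distributed cut-offs are familiar from random decompositions of graphs and metrics [14, 1]. Charging a point only for queries close to a threshold comes from differential privacy [11, 4], as does the use of stability to validate adaptively chosen queries [7]. Our weights, and the constant in (1.2), are those of Korostelev [12] and Donoho [5] for sup-norm estimation on an interval. The adaptive choice of $k$ is Lepski's method [13] in the form given in [8]. The new ingredient is the covering in Section 4.

**Outline:** Section 2 gives the model and Section 3 treats regression at the sample points. Section 4 constructs the map $\pi$. Section 5 contains the main result and Section 6 the lower bound.

## 2. A statistical model on separable metric spaces

Let $(\mathcal X,\rho)$ be a separable metric space, known to the learner. Write $B_r(x)$ and $\overline B_r(x)$ for open and closed balls, $\rho(x,C)=\inf_{y\in C}\rho(x,y)$ and $[n]=\{1,\dots,n\}$. We observe i.i.d. pairs $(X_i,Y_i)_{i\in[n]}$, where $X_i$ has an unknown Borel distribution $\mu$ and $\mathbb E[Y_i|X_i=x]=f(x)$ for an unknown $f:\mathcal X\to[0,1]$. For $\epsilon\ge0$ let

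$$f^\epsilon(x):=\inf_{z\in\overline B_\epsilon(x)}f(z),\qquad\mathcal R_f^\epsilon(x):=\sup_{z\in\mathcal X}f^\epsilon(z)-f^\epsilon(x).$$

Methods may use independent auxiliary randomness. We say that a statement holds with probability at least $1-\delta$ if it holds on a measurable event of at least that probability.

**Assumption 2.1 (Noise).** There is $\sigma>0$ such that $\mathbb E[e^{t(Y-f(X))}|X=x]\le e^{\sigma^2t^2/2}$ for all $x\in\mathcal X$ and $t\in\mathbb R$.

**Assumption 2.2 (Measure smoothness).** There are $\lambda,\omega>0$ such that for all $x_0,x_1\in\mathcal X$,
$$|f(x_0)-f(x_1)|\le\omega\,\mu\big(B_{\rho(x_0,x_1)}(x_0)\big)^\lambda.$$

**Proposition 2.1.** *A function satisfying Assumption 2.2 is continuous.*

*Proof.* We have $B_{\rho(z,x)}(z)\subset B_{2\rho(z,x)}(x)\setminus\{x\}$, and the measure of the latter set tends to zero as $z\to x$. ∎

The next proposition, proved in Appendix B, explains why a new method is needed.

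**Proposition 2.2.** *There are noiseless problems satisfying Assumption 2.2 with $\lambda=1$ and $\omega=4$, of each of the following kinds.*

*(a) Condition (S) holds, and almost surely every sample point has robust regret one.*

*(b) Condition (G) holds, and almost surely every sample point has robust regret one.*

*(c) The space is finite and depends on $n$, and almost surely some point $x$ with $\mathcal R^0_f(x)=1$ maximises the $k$-nearest neighbour estimate for every $k\in[n]$.*

## 3. The weighted nearest neighbour method

Let $\tau_1(x),\dots,\tau_n(x)$ order the sample by distance from $x$, with ties broken by index. For a deterministic probability vector $w=(w_q)_{q\in[n]}$ define

$$\hat f_w(x):=\sum_{q\in[n]}w_qY_{\tau_q(x)}.$$

We write $\hat f_k$ when $w$ is uniform on $[k]$. We use these estimates only at sample points.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold, and take $m\in[n]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, we have $|\hat f_w(X_i)-f(X_i)|\le\xi(w,m,\delta)$ for all $i\in[m]$, where*

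$$\xi(w,m,\delta):=\sigma\|w\|_2\sqrt{2\log(4m/\delta)}+\omega\sum_{q\in[n]}w_q\Bigg(\frac{\big(\sqrt q+\sqrt{2\log(2n^2/\delta)}\big)^2}{n}\Bigg)^\lambda.$$

This is a routine weighted version of [18, Theorem 3.1]. Appendix A contains the proof.

## 4. Anchoring the space to the sample

We now assign to each $x\in\mathcal X$ an *anchor* $X_{\pi(x)}$ among $X_1,\dots,X_m$. The construction has an integer parameter $\ell\ge1$, and does not use the responses, $\mu$, $\lambda$ or $\omega$.

**Theorem 4.1.** *Let $p:=32\ell^2/m$. With probability at least $1-7m2^{-\ell}$, the map $\pi:\mathcal X\to[m]$ constructed below satisfies*

$$\sup_{x\in\mathcal X}|f(x)-f(X_{\pi(x)})|\le3\omega p^\lambda$$

*for all $f,\lambda,\omega$ for which Assumption 2.2 holds.*

If $p\ge1$, any map will do. Assume from now on that $p<1$.

The plan is to grow balls one at a time, stopping each when it holds many sample points or reaches the region already covered. The danger is that a ball of large measure may hold few sample points, because the covered region itself depends on the sample. We randomise the covered region so that it reveals little about the sample outside it.

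**The construction.** Fix a finite or infinite dense sequence $z_1,z_2,\dots$ in $\mathcal X$. Give each $X_i$, $i\in[m]$, an independent uniform *colour* in $[4\ell]$. Let $N_a(A)$ count the sample points of colour $a$ in a set $A$, with multiplicity. Call $A$ *full* if $N_a(A)\ge\ell$ for some $a$. Independently, draw i.i.d. integer thresholds $\theta_{j,a}$, for $j\ge1$ and $a\in[4\ell]$, with

$$\mathbb P[\theta_{j,a}\le u]=2^{u-\ell}\quad\text{for all integers }u\le\ell.$$

Set $C_0=\emptyset$ and $t_0=0$, with the conventions $\rho(z,\emptyset)=\infty$ and $\overline B_\infty(z)=\mathcal X$. *Stage* $j\ge1$ performs the *steps* $t=t_{j-1}+1,t_{j-1}+2,\dots$ as follows.

1. If $\overline B_r(z_t)\setminus C_{j-1}$ is full for some $0\le r\le\rho(z_t,C_{j-1})$, let $r_t$ be the least such $r$ and call step $t$ *closing*. Otherwise let $r_t=\rho(z_t,C_{j-1})$. In both cases put
$$D_t:=\overline B_{r_t}(z_t),\qquad A_t:=D_t\setminus C_{j-1}.$$
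2. The stage is completed at its first closing step, denoted $t_j$. At that moment, *retain* each step $t\in(t_{j-1},t_j]$ such that $N_a(A_t)\ge\theta_{j,a}$ for some $a$. Let $C_j$ be the union of $C_{j-1}$ and the balls $D_t$ of these retained steps.

A closing step is always retained, so each completed stage covers at least $\ell$ new sample points. The number $J$ of completed stages is therefore at most $m/\ell$, and all remaining steps belong to stage $J+1$. As $m>4\ell^2$, the whole space is full. Hence the first step is closing, and all radii are finite.

Next we assign an index $\iota(t)\in[m]$ to each step.

* If $t$ is retained, let $\iota(t)$ be the least $i$ with $X_i\in D_t$, or $1$ if there is none.
* If $t$ belongs to stage $j$ and is not retained, then $r_t=\rho(z_t,C_{j-1})$. Since $C_{j-1}$ is a finite union of balls, some retained step $s$ of an earlier stage has $\rho(z_t,D_s)=r_t$. Choose the first such $s$ for which this distance is attained, or the first such $s$ if it is never attained. Put $\iota(t)=\iota(s)$.

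Finally, let $\pi(x)$ be the least $i$ such that $x$ lies in the closure of $\{z_t:\iota(t)=i\}$. These $m$ closures cover $\mathcal X$.

The functions $r\mapsto\rho(z_t,\overline B_r(z_s))$ are monotone. It follows by induction that the radii are Borel functions of the coloured sample and the thresholds, so the events used below are measurable.

**Hits and near misses.** For $y\in\mathcal X$ and a completed stage $j$, put

$$M_{j,a}(y):=\max\{N_a(A_t):t_{j-1}<t\le t_j,\ y\in A_t\}.$$

Set $M_{j,a}(y)=-\infty$ if this set is empty or stage $j$ is not completed. Call $(j,a)$ a *hit* for $y$ if $\theta_{j,a}\le M_{j,a}(y)$, and a *near miss* if $\theta_{j,a}=M_{j,a}(y)+1$. A hit at stage $j$ implies $y\in C_j$.

Order the pairs $(j,a)$ lexicographically. Let $W$ be the set of points that have at least $\ell$ near misses before any hit.

**Lemma 4.1.** $\mathbb E[\mu(W)]\le2^{-\ell}$.

*Proof.* Fix $y$ and the coloured sample. The value $M=M_{j,a}(y)$ is determined by the thresholds of stages before $j$. Condition on all thresholds preceding $(j,a)$. If $0\le M<\ell$, a hit and a near miss each have probability $2^{M-\ell}$. For any other value of $M$ a near miss is impossible.

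Consider the process which starts at one, doubles at each near miss, and drops permanently to zero at the first hit. It is a non-negative supermartingale, so it reaches $2^\ell$ with probability at most $2^{-\ell}$. Thus $\mathbb P[y\in W]\le2^{-\ell}$, and Fubini's theorem gives the result. ∎

**Lemma 4.2.** *Let $0\le j\le J$. Add to the sample points $y_1,\dots,y_\ell\notin C_j$ with distinct colours $a_1,\dots,a_\ell$. Suppose that $(j',a_u)$ is not a near miss for $y_u$ in the original run, for any $j'\le j$ and $u\in[\ell]$. Then the run on the enlarged sample, with the same $\ell$ and thresholds, completes its first $j$ stages and produces the same $C_j$ and $t_j$.*

*Proof.* Since $y_u\notin C_j$, none of the pairs $(j',a_u)$ with $j'\le j$ is a hit for $y_u$ either. Hence $M_{j',a_u}(y_u)\le\theta_{j',a_u}-2$.

Take a step $t$ of a stage $j'\le j$ in the original run, and any $A\subset A_t$. If the additions change $N_a(A)$, then $a=a_u$ for a unique $u$, and $y_u\in A$. The new count is then at most

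$$M_{j',a}(y_u)+1<\theta_{j',a}\le\ell.$$

So the additions change no comparison of $N_a(A)$ with $\ell$ or with $\theta_{j',a}$. Given $C_{j'-1}$, these comparisons for the sets $\overline B_r(z_t)\setminus C_{j'-1}$, $r\le r_t$, determine the radius of step $t$, whether it is closing and whether it is retained. The lemma follows by induction on $j'$. ∎

We now single out the first set of large measure which could be met after stage $j$, for $0\le j\le J$. Let $t_j^*$ be the least $t>t_j$ such that

$$\mu\big(\overline B_{\rho(z_t,C_j)}(z_t)\setminus C_j\big)\ge p.$$

If $t_j^*$ exists, let $r_j^*$ be the least $r\ge0$ such that $\mu(\overline B_r(z_{t_j^*})\setminus C_j)\ge p$. The minimum is attained by right-continuity. Put

$$H_j:=\overline B_{r_j^*}(z_{t_j^*})\setminus C_j.$$

For fixed $\mu$ and $p$, this set depends only on $(C_j,t_j)$.

**Lemma 4.3.** *With probability at least $1-3m2^{-\ell}$, every $H_j$ which exists is full.*

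*Proof.* Fix an integer $0\le j\le m/\ell$. Let $F_j$ be the event that $j\le J$, that $H_j$ exists and is not full, and that $\mu(W)\le p/2$.

Draw $\ell$ further independent coloured points. Run the construction on all $m+\ell$ points, keeping $\ell$, $p$ and the thresholds, and write $H_j^+$ for the resulting version of $H_j$. Let $E_j$ be the event that $H_j^+$ exists, contains all of the last $\ell$ points, and contains at most $4\ell^2$ sample points in total.

The set $H_j^+$ is a symmetric function of the coloured points. Thus $\mathbb P[E_j]$ is unchanged if the last $\ell$ indices are replaced by any other $\ell$ indices. Summing over these choices gives

$$\mathbb P[E_j]\le\binom{4\ell^2}{\ell}\Big/\binom{m+\ell}{\ell}\le\Big(\frac{4\ell^2}{m}\Big)^\ell=\Big(\frac p8\Big)^\ell. \tag{4.1}$$

For a lower bound, condition on the original coloured sample and the thresholds, and suppose that $F_j$ occurs. Then $\mu(H_j\setminus W)\ge p/2$. A point of $H_j\setminus W$ lies outside $C_j$, so in the first $j$ stages it has no hits, and hence fewer than $\ell$ near misses.

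Reveal the new points one at a time. Each lies in $H_j\setminus W$ with probability at least $p/2$. Given this, with probability at least $1/2$ its colour avoids both the colours of those near misses and the colours of the earlier new points, since fewer than $2\ell$ of the $4\ell$ colours are excluded.

With probability at least $(p/4)^\ell$ this happens for all the new points. Lemma 4.2 then gives $H_j^+=H_j$. As $H_j$ was not full, it now contains at most $4\ell(\ell-1)+\ell\le4\ell^2$ points, so $E_j$ occurs. Therefore $\mathbb P[E_j]\ge(p/4)^\ell\,\mathbb P[F_j]$, and (4.1) yields $\mathbb P[F_j]\le2^{-\ell}$.

There are at most $2m$ values of $j$. By Lemma 4.1 and Markov's inequality, $\mathbb P[\mu(W)>p/2]\le2^{1-\ell}/p\le m2^{-\ell}$. A union bound completes the proof. ∎

*Proof of Theorem 4.1.* There are at most $4m$ thresholds with $j\le m/\ell$, and each is non-positive with probability $2^{-\ell}$. By Lemma 4.3, with probability at least $1-7m2^{-\ell}$ all these thresholds are positive and every $H_j$ which exists is full. We work on this event. In particular, $X_{\iota(s)}\in D_s$ for every retained step $s$.

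We claim that

$$\mu(B_{r_t}(z_t))\le p\ \text{ for every step }t,\qquad\mu(A_t)<p\ \text{ for every non-closing step }t. \tag{4.2}$$

Consider stage $j+1$, where $0\le j\le J$. For each of its steps, $B_{r_t}(z_t)$ is disjoint from $C_j$ and so is contained in $A_t$. If $t<t_j^*$, or if $t_j^*$ does not exist, then $\mu(A_t)<p$ by definition. If the stage reaches $t=t_j^*$, then this step is closing with $r_t\le r_j^*$, because $H_j$ is full. In that case every closed ball about $z_t$ of radius less than $r_t$ is disjoint from $C_j$ and has measure less than $p$. Hence $\mu(B_{r_t}(z_t))\le p$, and (4.2) is proved.

Put $\Delta=\omega p^\lambda$. By (4.2) and Assumption 2.2, $f$ is within $\Delta$ of $f(z_s)$ throughout $D_s$. For a retained step $s$ we therefore have

$$|f(y)-f(X_{\iota(s)})|\le2\Delta\quad\text{for all }y\in D_s. \tag{4.3}$$

Now let $t$ be a step which is not retained, and let $s$ be the retained step chosen for it. We find $y\in D_s$ with $\mu(B_{\rho(z_t,y)}(z_t))\le p$.

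If $\rho(z_t,D_s)$ is attained, take a point attaining it and use (4.2). Otherwise, by the choice of $s$, the ball $D_t$ meets no retained ball of an earlier stage. Then $\mu(D_t)=\mu(A_t)<p$. By continuity of measure there is $r>r_t$ with $\mu(B_r(z_t))<p$, and we take any $y\in D_s\cap B_r(z_t)$.

In either case $|f(z_t)-f(y)|\le\Delta$. Together with (4.3), this gives $|f(z_t)-f(X_{\iota(t)})|\le3\Delta$ for every step $t$. Proposition 2.1 and the definition of $\pi$ extend the bound to all of $\mathcal X$. ∎

## 5. Robust optimisation with anchored nearest neighbours

Take $m\in[n]$, a probability vector $w$ and $\delta\in(0,1)$. Construct $\pi$ from $X_1,\dots,X_m$ with $\ell=\lceil\log_2(14m/\delta)\rceil$, and define

$$\tilde f(x):=\hat f_w(X_{\pi(x)}),\qquad\hat x^\epsilon\in\operatorname*{argmax}_{x\in\mathcal X}\ \min_{z\in\overline B_\epsilon(x)}\tilde f(z). \tag{5.1}$$

Both extrema are attained because $\tilde f$ takes finitely many values.

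**Theorem 5.1.** *Let $\mathcal X$ be a separable metric space, and suppose that Assumptions 2.1 and 2.2 hold. With probability at least $1-\delta$, simultaneously for all $\epsilon\ge0$,*

$$\mathcal R_f^\epsilon(\hat x^\epsilon)\le2\sup_{x\in\mathcal X}|\tilde f(x)-f(x)|\le2\xi(w,m,\delta/2)+6\omega\Big(\frac{32\ell^2}{m}\Big)^\lambda. \tag{5.2}$$

*(a) If $m=n$ and $w$ is uniform on $[k]$, where $12\log(4n^2/\delta)\le k\le n$, the right side of (5.2) is at most*

$$2\sigma\sqrt{\frac{2\log(8n/\delta)}{k}}+2\omega\Big(\frac{2k}{n}\Big)^\lambda+6\omega\Big(\frac{32\ell^2}{n}\Big)^\lambda.$$

*(b) Fix $\lambda,\omega,\sigma,\delta$. There are choices of $m$ and $w$, depending only on $n,\lambda,\omega,\sigma$, for which the right side of (5.2) is $(2+o(1))\psi_n$ as $n\to\infty$. The $o(1)$ term does not depend on $\mathcal X$, $\mu$, $f$ or $\epsilon$.*

The bound in (a) is smaller than (1.1) whenever $k\ge16(6/5)^{1/\lambda}\ell^2$.

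*Proof.* Theorems 3.1 and 4.1, each with failure probability at most $\delta/2$, give the second inequality in (5.2). For the first, the infima of $f$ and $\tilde f$ over any ball differ by at most $\sup|\tilde f-f|$. Apply this at $\hat x^\epsilon$ and at an arbitrary competitor.

For (a), we have $\|w\|_2=k^{-1/2}$. The condition on $k$ gives $(\sqrt q+\sqrt{2\log(4n^2/\delta)})^2\le(1+6^{-1/2})^2k\le2k$ for all $q\le k$.

For (b), put

$$h_n:=(\psi_n/\omega)^{1/\lambda},\qquad\kappa:=\int_0^1(1-u^\lambda)^2\,du=\frac{2\lambda^2}{(\lambda+1)(2\lambda+1)}.$$

Definition (1.2) is equivalent to

$$n\kappa h_n\psi_n^2=\frac{2\sigma^2\log n}{2\lambda+1}. \tag{5.3}$$

For large $n$, take $k=\lceil nh_n\rceil$, $m=\lceil\log^3n/h_n\rceil$ and $w_q$ proportional to $(1-(q/k)^\lambda)_+$. Both $k$ and $m$ are then at most $n$. Since $\ell^2/m=o(h_n)$, the last term in (5.2) is $o(\psi_n)$.

As $\log n=o(k)$, convergence of Riemann sums shows that the second term of $\xi(w,m,\delta/2)$ is asymptotic to

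$$\omega h_n^\lambda\,\frac{\int_0^1u^\lambda(1-u^\lambda)\,du}{\int_0^1(1-u^\lambda)\,du}=\frac{\psi_n}{2\lambda+1}.$$

Similarly, $k\|w\|_2^2\to\kappa(\lambda+1)^2/\lambda^2$. Since $\log m\sim\log n/(2\lambda+1)$, equation (5.3) gives $2\sigma^2\log(8m/\delta)\sim k\kappa\psi_n^2$. The first term of $\xi(w,m,\delta/2)$ is therefore asymptotic to

$$\frac{\kappa(\lambda+1)}{\lambda}\psi_n=\frac{2\lambda}{2\lambda+1}\psi_n.$$

The two terms sum to $(1+o(1))\psi_n$. ∎

The same proof applies when the balls $\overline B_\epsilon(x)$ are replaced by arbitrary known non-empty perturbation sets. We next remove the need to know the smoothness, and obtain the rate uniformly in $\delta$.

**Theorem 5.2.** *On every separable metric space there is a method, using $\sigma$ and $\delta$ but not $\lambda$, $\omega$ or $\mu$, with the following property. Suppose that Assumptions 2.1 and 2.2 hold, $n\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\epsilon\ge0$, its output satisfies*

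$$\mathcal R_f^\epsilon(\hat x^\epsilon)\le C\Big(\frac{\log(n/\delta)}{n}\Big)^{\frac\lambda{2\lambda+1}},$$

*where $C$ depends only on $\lambda$, $\omega$ and $\sigma$.*

*Proof.* Put $L=\log(n/\delta)$ and $\phi=(L/n)^{\lambda/(2\lambda+1)}$. Implied constants below depend only on $\lambda,\omega,\sigma$. The regret is at most one, so we may assume $3L\le n$.

*Estimation at the sample points.* Apply Theorem 3.1 for each $k\in[n]$ with failure probability $\delta/(2n)$. With probability at least $1-\delta/2$, we have $|\hat f_k(X_i)-f(X_i)|\le s_k+b_k$ for all $i,k\in[n]$, where

$$s_k:=\sigma\sqrt{\frac{2\log(8n^2/\delta)}{k}},\qquad b_k:=\omega\Big(\frac{2k+4\log(4n^3/\delta)}{n}\Big)^\lambda.$$

For each $i$, let $I_k$ be the closed interval with centre $\hat f_k(X_i)$ and radius $2s_k$. Let $\hat v_i$ be the midpoint of the last non-empty intersection $I_1\cap\dots\cap I_k$.

If $b_1>s_1$, then $\hat v_i\in I_1$ gives $|\hat v_i-f(X_i)|\le4b_1$. Otherwise let $k^*$ be the largest $k$ with $b_k\le s_k$. All of $I_1,\dots,I_{k^*}$ contain $f(X_i)$, so $\hat v_i\in I_{k^*}$ and $|\hat v_i-f(X_i)|\le4s_{k^*}$. For $k\le k^*$ we have $s_{k^*}\le s_k$, and for $k>k^*$ we have $s_{k^*}\le\sqrt2s_{k^*+1}\le\sqrt2b_k$. In all cases,

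$$|\hat v_i-f(X_i)|\le6\min_{k\in[n]}\max\{s_k,b_k\}=O(\phi),$$

as is seen by taking $k=\lceil n^{2\lambda/(2\lambda+1)}L^{1/(2\lambda+1)}\rceil$.

*Extension to the space.* Let $Q=\lceil\log_2(2/\delta)\rceil\le3L$. Take $Q$ disjoint blocks of the sample, each of size $m=\lfloor n/Q\rfloor\ge n/(6L)$. From these, construct independent anchor maps $\pi_1,\dots,\pi_Q:\mathcal X\to[n]$ with $\ell=\lceil\log_2(112m)\rceil$.

For each block, the event in Theorem 4.1 fails with probability at most $1/16$. The probability that at least half of these events fail is at most $2^Q16^{-Q/2}\le\delta/2$. For a block whose event holds, the anchoring error is at most

$$3\omega(32\ell^2/m)^\lambda=O(m^{-\lambda/(2\lambda+1)})=O(\phi).$$

Let $\tilde f(x)$ be a median of $\hat v_{\pi_1(x)},\dots,\hat v_{\pi_Q(x)}$, chosen among these values. With probability at least $1-\delta$ we have $\sup|\tilde f-f|=O(\phi)$. Choose $\hat x^\epsilon$ from this $\tilde f$ as in (5.1), and apply the first inequality in (5.2). ∎

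## 6. A matching minimax lower bound

Fix $\lambda,\omega,\sigma,\epsilon$ and $\delta$. Let $V_n(\mathcal X)$ be the infimum of those $v$ for which some method has robust regret at most $v$ with probability at least $1-\delta$, for every problem on $\mathcal X$ satisfying Assumptions 2.1 and 2.2.

**Theorem 6.1.** *Let $\lambda\in(0,1]$, $\omega,\sigma,\epsilon>0$ and $\delta\in(0,1)$. There is a separable metric space $\mathcal X_*$, depending only on $\epsilon$, such that*

$$\lim_{n\to\infty}\frac{V_n(\mathcal X_*)}{\psi_n}=\lim_{n\to\infty}\frac{\sup_{\mathcal X}V_n(\mathcal X)}{\psi_n}=2,$$

*where the supremum is over all separable metric spaces.*

We construct a space on which finding the robust optimum requires recovering the signs of many bumps without a single error. Rescaling the metric does not affect Assumption 2.2, so we may take $\epsilon=1$.

Let $\mathbb T$ be a circle of circumference one with arc distance $d$. For $N\ge1$, let $G_N\subset\mathbb T$ consist of $2N$ equally spaced points, and let $\mathcal S_N$ be the family of its $N$-element subsets. On the disjoint union $\mathcal X_N=\mathbb T\sqcup\mathcal S_N$ define

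$$\rho(x,x')=d(x,x'),\qquad\rho(S,S')=\tfrac12,\qquad\rho(S,x)=1+d(x,S),$$

for $x,x'\in\mathbb T$ and distinct $S,S'\in\mathcal S_N$. This is a metric because $d(\cdot,S)$ is 1-Lipschitz and takes values in $[0,1/2]$. Let $\mathcal X_*$ be the disjoint union of the spaces $\mathcal X_N$, with distance $2|N-N'|$ between points of different components $\mathcal X_N$ and $\mathcal X_{N'}$.

Fix $\eta\in(0,1)$. For large $n$ put

$$b=(1-\eta)\psi_n,\qquad h=(b/\omega)^{1/\lambda},\qquad N=\Big\lfloor\frac1{2(2+2^{1/\lambda})h}\Big\rfloor.$$

Let $\mu$ spread mass $1/2$ uniformly over the circle in $\mathcal X_N$. Let it also place an atom of mass $1/6$ in each of $\mathcal S_N$, $\mathcal X_{N-1}$ and $\mathcal X_{N+1}$.

For $t\in G_N$, let $g_t(x)=(b-\omega\,d(x,t)^\lambda)_+$ on that circle, and $g_t=0$ elsewhere. For $S\in\mathcal S_N$ define

$$f_S=\begin{cases}\frac12+\sum_{t\in S}g_t-\sum_{t\in G_N\setminus S}g_t&\text{on the circle in }\mathcal X_N,\\ \frac12+b&\text{on }\mathcal S_N,\\ \frac12-b&\text{outside }\mathcal X_N.\end{cases}$$

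Let $\mathbb P_S$ be the law of the sample with marginal $\mu$, regression function $f_S$ and independent $\mathcal N(0,\sigma^2)$ noise.

**Lemma 6.1.** *For large $n$, each of these problems satisfies Assumptions 2.1 and 2.2, and $\mathcal R^1_{f_S}(x)=2b$ for every $x\ne S$.*

*Proof.* Assumption 2.1 is immediate. Take $n$ large enough that $2b\le\min\{1,\omega6^{-\lambda}\}$. Then $f_S$ takes values in $[1/2-b,1/2+b]\subset[0,1]$.

An open ball of radius $r\le1/2$ centred on the circle in $\mathcal X_N$ has measure $r$. Since $\lambda\le1$, each $g_t$ is $\lambda$-Hölder on the circle with constant $\omega$. Distinct supports are at least $2^{1/\lambda}h$ apart, and $\omega(2^{1/\lambda}h)^\lambda=2b$. This verifies Assumption 2.2 for pairs of points on the circle.

For any other pair $x_0,x_1$ with different function values, $B_{\rho(x_0,x_1)}(x_0)$ contains the circle or one of $\mathcal S_N$, $\mathcal X_{N-1}$, $\mathcal X_{N+1}$. It therefore has measure at least $1/6$, which suffices.

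For $S'\in\mathcal S_N$ we have $\overline B_1(S')=\mathcal S_N\cup S'$. Thus $f_S^1(S)=1/2+b$. Any $S'\ne S$ contains a point of $G_N\setminus S$, so $f_S^1(S')=1/2-b$. The closed unit ball about a point of the circle contains the whole circle, so its robust value is also $1/2-b$. The same value is taken outside $\mathcal X_N$. ∎

**Lemma 6.2.** *Uniformly over $S\in\mathcal S_N$, the $\mathbb P_S$-probability that $S$ maximises the likelihood over $\mathcal S_N$ tends to zero.*

*Proof.* Put $T_t=\sum_ig_t(X_i)(Y_i-1/2)$ and $v_t=\sum_ig_t(X_i)^2$. The bumps have disjoint supports. Hence, up to a term not depending on $S$, the log-likelihood is

$$\sigma^{-2}\Big(\sum_{t\in S}T_t-\sum_{t\in G_N\setminus S}T_t\Big).$$

If $T_t<0<T_{t'}$ for some $t\in S$ and $t'\notin S$, exchanging $t$ and $t'$ increases this expression.

Each $v_t/b^2$ is a sum of independent $[0,1]$-valued variables. Its mean is $n\kappa h$, which grows polynomially in $n$. By the multiplicative Chernoff bound, a union bound and (5.3), with probability $1-o(1)$ all $t\in G_N$ satisfy

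$$0<v_t\le(1+\eta)n\kappa hb^2\le(1-\eta)\frac{2\sigma^2\log n}{2\lambda+1}.$$

Condition on such $X_1,\dots,X_n$. Under $\mathbb P_S$ the variables $T_t$ are independent Gaussians with variance $\sigma^2v_t$. Their mean is $v_t$ for $t\in S$ and $-v_t$ otherwise. Each has the sign opposite to its mean with probability at least

$$\beta_n:=\mathbb P\Big[\mathcal N(0,1)>\sqrt{\tfrac{2(1-\eta)\log n}{2\lambda+1}}\Big]=n^{-\frac{1-\eta}{2\lambda+1}+o(1)}.$$

So $S$ maximises the likelihood with conditional probability at most $2(1-\beta_n)^N$. This tends to zero because $N=n^{1/(2\lambda+1)+o(1)}$. ∎

*Proof of Theorem 6.1.* Theorem 5.1(b) gives $\sup_{\mathcal X}V_n(\mathcal X)\le(2+o(1))\psi_n$.

Suppose that $V_n(\mathcal X_*)<2b$. By Lemma 6.1, there is a method which, for each $S$, outputs $S$ on an event $E_S$ with $\mathbb P_S[E_S]\ge1-\delta$. Here we include any auxiliary randomness in the sample space, which leaves the likelihood unchanged. The events $E_S$ are disjoint. Writing $p_S$ for densities with respect to a common measure, we obtain

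$$(1-\delta)|\mathcal S_N|\le\sum_S\mathbb P_S[E_S]\le\int\max_Sp_S\le\sum_S\mathbb P_S[S\text{ maximises the likelihood}].$$

For large $n$ this contradicts Lemma 6.2. Hence $V_n(\mathcal X_*)\ge2(1-\eta)\psi_n$ for all large $n$. Letting $\eta\to0$ completes the proof. ∎

## 7. Discussion

Ordinary measure smoothness and sub-Gaussian noise suffice for robust optimisation on every known separable metric space. For $\lambda\le1$, the worst-case minimax regret is asymptotic to $2\psi_n$.

The method uses more information than that of [18], which needs only distances between sample points. Proposition 2.2 shows that access to points outside the sample is necessary in our setting. On a finite search space the covering takes one pass through the points. On an infinite space it defines an estimator, but we do not claim a finite implementation.

Three questions remain open. We do not know whether the squared logarithm in Theorem 4.1 is necessary; it matters only for almost noiseless data. Theorem 6.1 does not determine the constant for $\lambda>1$, or for the smaller class of problems satisfying (G) and (S). Finally, we do not know the best constant attainable when the smoothness is unknown.

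## Appendix A. Proof of Theorem 3.1

Conditionally on $X_1,\dots,X_n$, the variable $\sum_qw_q(Y_{\tau_q(X_i)}-f(X_{\tau_q(X_i)}))$ is sub-Gaussian with parameter $\sigma^2\|w\|_2^2$. With probability at least $1-\delta/2$, its absolute value is at most the first term of $\xi$ for all $i\in[m]$.

Put $\Lambda=\log(2n^2/\delta)$ and $u_q=(\sqrt q+\sqrt{2\Lambda})^2/n$. Fix $i,q$ and condition on $X_i=x$. We show that, with probability at least $1-e^{-\Lambda}$,

$$\mu\big(B_{\rho(x,X_{\tau_q(x)})}(x)\big)\le u_q. \tag{A.1}$$

We may assume $u_q<1$. Let $r$ be the least radius with $\mu(\overline B_r(x))\ge u_q$, so that $\mu(B_r(x))\le u_q$. If (A.1) fails, $\overline B_r(x)$ contains fewer than $q$ sample points. This ball contains $X_i$, so its number of sample points stochastically dominates $\mathrm{Bin}(n,u_q)$. Moreover,

$$nu_q-\sqrt{2nu_q\Lambda}=\sqrt{nu_q}\sqrt q\ge q.$$

The multiplicative Chernoff bound therefore gives failure probability at most $e^{-\Lambda}$.

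By a union bound, (A.1) holds for all $i,q$ with probability at least $1-\delta/2$. Assumption 2.2 then gives $|f(X_{\tau_q(X_i)})-f(X_i)|\le\omega u_q^\lambda$. Averaging with weights $w_q$ completes the proof. ∎

## Appendix B. Proof of Proposition 2.2

(a) Take $\mathcal X=\{0,1,3/2\}\subset\mathbb R$, $\epsilon=1$, $\mu$ uniform on $\{0,1\}$, and $f$ the indicator of $\{1,3/2\}$. Points with different values are at least distance one apart, and every open unit ball has measure $1/2$, so (S) holds. We have $f^1(0)=f^1(1)=0$ and $f^1(3/2)=1$.

(b) Take $\mathcal X=[0,2]$, $\epsilon=1$, $\mu$ uniform on $[0,1]$, and $f(x)=\min\{x,1\}$. Then $|f(x_0)-f(x_1)|$ is the measure of the open interval between $x_0$ and $x_1$, so Assumption 2.2 holds. We have $f^1=0$ on $[0,1]$ and $f^1(2)=1$.

(c) Let $\mathcal X$ consist of a set $A$ of $2n$ points, all $n$-element subsets $S$ of $A$, and one further point $o$. Put $o$ at distance $3/2$ from every other point. Put $\rho(S,a)=2$ for $a\in A\setminus S$, and let all other distances between distinct points be one. This is a metric, as all non-zero distances lie in $[1,2]$.

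Give $o$ mass $1/2$, spread the remaining mass uniformly over $A$, and let $f$ be the indicator of $\{o\}$. Every open ball of radius $3/2$ has measure at least $1/4$, so Assumption 2.2 holds.

Some subset $S$ contains no sample point. Seen from the point $S$, all copies of $o$ in the sample precede all other sample points. Thus $\hat f_k(S)$ is the largest possible average of $k$ responses, for every $k$, although $f(S)=0$ and $f(o)=1$. ∎
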